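# Short Proofs and Corrected Statements of the Dual Characterizations of Three Distance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of Martínez-Legaz's dual characterizations of the ordinary, oriented and farthest distance functions, in every case in which they are true. Each fails in its published generality. The first holds exactly in complete normed spaces, and the second, stated for Hilbert spaces, exactly in finite dimension. The third holds exactly for the norms on $\mathbb R^n$ with a certain refinement property, which include the smooth norms and all $p$-norms with $1<p\le\infty$.

*Keywords:* Distance function, oriented distance, farthest distance, Fenchel conjugate, support function.

*2020 Mathematics Subject Classification:* 46B20, 26B25.

## 1. Introduction

Throughout, $X\neq\{0\}$ is a real normed space. A nonempty set $C\subseteq X$ has an ordinary, an oriented and, if it is compact, a farthest distance function:
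$$d_C(x):=\inf_{c\in C}\|x-c\|,\qquad \Delta_C:=d_C-d_{X\setminus C},\qquad F_C(x):=\max_{c\in C}\|x-c\|.$$
For closed convex $C$, Martínez-Legaz [4, Theorems 2.1, 3.1 and 4.1] described these functions through conjugates and subdifferentials. Our purpose is to prove his three theorems more simply.

They cannot be proved as printed, because **each has a counterexample** (Remarks 2.2, 3.2 and 4.2). We prove each equivalence, unchanged, under a hypothesis on the space that we show to be necessary.

| Function | Setting in [4] | True in that setting if and only if |
|---|---|---|
| $d_C$ | normed space | the space is complete |
| $\Delta_C$ | Hilbert space | the dimension is finite |
| $F_C$ | norm on $\mathbb R^n$ at most the Euclidean norm | condition (R) of Section 4 holds |

We also give modified statements covering the remaining cases (Remark 2.2, Theorem 3.1 and Corollary 4.5).

The only other treatment known to us is [5, Theorem 15], which states the third characterization for all norms on $\mathbb R^n$. It is deduced from [4] by rescaling, and our counterexample applies to it too.

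The main simplification concerns $F_C$, whose conjugate we read off from a single compact convex hull. No covering by balls or limiting argument is needed. For $\Delta_C$, two immediate inequalities replace the auxiliary function and infimal convolution of [4]. We also prove directly the known formula (3.1), which [4] imports from [2]; see [1, 3] for earlier work on it and on $\Delta_C$. For $d_C$, we turn the hypotheses into one identity in $X$ and iterate it. The argument in [4] can instead be repaired in Banach spaces, at the cost of the Krein–Šmulian theorem.

Several ideas are borrowed. The implications (2) ⇒ (1) in Sections 3 and 4 condense those of [4]. The iteration in Section 2 is the one familiar from the open mapping theorem. The convex hull argument in Section 4 is that of [7, Corollary 17.2.1], and the induction after it is the usual one for the Riesz decomposition property.

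We write $B_*$ and $S_*$ for the closed unit ball and the unit sphere of $(X^*,\|\cdot\|_*)$, $[a,b]$ for a line segment, and $\delta_A$ for the function equal to $0$ on $A$ and $+\infty$ elsewhere. We put
$$\sigma_C(u):=\sup_{c\in C}\langle c,u\rangle,\qquad \tau_C(u):=\inf_{c\in C}\langle c,u\rangle,\qquad f^*(u):=\sup_{x\in X}\{\langle x,u\rangle-f(x)\}.$$
The infimal convolution $(f\Box g)(x):=\inf_y\{f(y)+g(x-y)\}$ has conjugate $f^*+g^*$, and the norm has conjugate $\delta_{B_*}$. For $f:X\to\mathbb R$ and $\varepsilon\ge0$, let
$$\partial_\varepsilon f(x):=\{u\in X^*:\langle x,u\rangle-f^*(u)\ge f(x)-\varepsilon\}.$$
Thus $\partial f:=\partial_0f$ is the Fenchel subdifferential.

Besides the separation theorem, we use these textbook facts [7, 8].

- A proper, convex, lower semicontinuous (lsc) function satisfies $f=f^{**}$. A continuous convex function $X\to\mathbb R$ has a subgradient at every point.
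- The map $C\mapsto\sigma_C$ is a bijection from the nonempty closed convex sets onto the weak\* lsc, convex, positively homogeneous functions $X^*\to\mathbb R\cup\{+\infty\}$ that vanish at $0$.
- In $\mathbb R^n$, the map $C\mapsto\tau_C$ is a bijection from the nonempty compact convex sets onto the finite, concave, positively homogeneous functions.
- In $\mathbb R^n$, the convex hull of a compact set is compact.

Following [4], we define
$$\eta_f(u):=\|u\|_*\,f^*(u/\|u\|_*)\quad(u\ne0),\qquad \eta_f(0):=0.$$
Finally, for $h:X^*\to\mathbb R\cup\{+\infty\}$, set
$$\widehat h(x):=\sup_{u\in S_*}\{\langle x,u\rangle-h(u)\}.$$
Two observations about $f:X\to\mathbb R$ follow directly from the definitions.

**(A)** If $\partial_\varepsilon f(x)$ meets $S_*$ for all $x$ and all $\varepsilon>0$, then $f=\widehat{\eta_f}$. This applies in particular if $\partial f(x)$ meets $S_*$ for all $x$.

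**(B)** If $f=\widehat h$, then $f^*\le h$ on $S_*$. Hence any $u\in S_*$ that attains the supremum $\widehat h(x)$ to within $\varepsilon$ lies in $\partial_\varepsilon f(x)$. Such a $u$ exists for every $\varepsilon>0$. It also exists for $\varepsilon=0$ if $\dim X<\infty$ and $h$ is lsc.

Sections 2, 3 and 4 treat $d_C$, $\Delta_C$ and $F_C$ in turn.

## 2. The distance function to a closed convex set in a Banach space

The following statement combines Theorem 2.1 and Corollary 2.4 of [4], with completeness added.

**Theorem 2.1.** *For a real-valued function $f$ on a Banach space $X$, these assertions are equivalent:*

(1) *$f=d_C$ for some nonempty closed convex $C\subseteq X$.*

(2) *$f$ is convex and lsc, $f^*=+\infty$ outside $B_*$, and $f^*=\eta_f$ on $B_*$.*

(3) *$\partial f(x)$ meets $B_*$ for all $x\in X$, and $f^*=\eta_f$ on $B_*$.*

**Proof.** (1) ⇒ (3) Being convex and 1-Lipschitz, $d_C$ has a subgradient in $B_*$ at each point. Since $d_C=\delta_C\Box\|\cdot\|$, we have, in any normed space,
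$$d_C^*=\sigma_C+\delta_{B_*}.\tag{2.1}$$
So $f^*=\sigma_C=\eta_f$ on $B_*$.

(3) ⇒ (2) As a pointwise maximum of affine functions with slopes in $B_*$, the function $f$ is convex and 1-Lipschitz. From $f\le f(0)+\|\cdot\|$ we get $f^*\ge\delta_{B_*}-f(0)$.

(2) ⇒ (1) We have $\inf f=-f^*(0)=0$. Hence $(2f)\Box\|\cdot\|$ is finite, convex and 1-Lipschitz. Its conjugate is $2f^*(\cdot/2)+\delta_{B_*}$, which equals $f^*$ by (2). Therefore
$$f(x)=\inf_{y\in X}\{2f(y)+\|x-y\|\}\qquad(x\in X).\tag{2.2}$$
Given $x_0\in X$ and $\varepsilon>0$, use (2.2) to choose $x_1,x_2,\dots$ with
$$2f(x_k)+\|x_k-x_{k-1}\|\le f(x_{k-1})+2^{-k}\varepsilon.$$
Summing, and using $f\ge0$, we obtain
$$\sum_{k\ge1}\big(f(x_k)+\|x_k-x_{k-1}\|\big)\le f(x_0)+\varepsilon.$$
So $(x_k)$ converges to a point $c$ with $f(c)=0$ and $\|x_0-c\|\le f(x_0)+\varepsilon$. Thus the closed convex set $C:=\{f\le0\}$ is nonempty, and $d_C\le f$. Restricting $y$ to $C$ in (2.2) gives $f\le d_C$. □

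**Remark 2.2.** The theorem fails in every incomplete space. Let $\overline X$ be the completion, whose dual is also $X^*$. Take $z\in\overline X\setminus X$ and put $f(x):=\|x-z\|$ on $X$. By density, $f^*=\langle z,\cdot\rangle+\delta_{B_*}$, so (2) and (3) hold. But $f$ has no zero, so (1) fails. The step of [4] that breaks down is the representation of $\eta_f$ as a support function, which requires weak\* lower semicontinuity on all of $X^*$.

In an arbitrary normed space, (2) and (3) each characterize the restrictions to $X$ of the functions $d_C$ with $C\subseteq\overline X$ nonempty, closed and convex. Indeed, either condition makes $f$ convex and 1-Lipschitz. The continuous extension of such a function to $\overline X$ has the same conjugate, and Theorem 2.1 applies to that extension.

Since $C=d_C^{-1}(0)$ for closed $C$, we obtain the following.

**Corollary 2.3.** *In a Banach space, $C\mapsto d_C$ and $f\mapsto f^{-1}(0)$ are mutually inverse bijections between the nonempty closed convex sets and the real-valued functions satisfying (2), or (3), of Theorem 2.1.*

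## 3. The oriented distance function to a closed convex set in a normed space

With approximate subgradients in place of exact ones, the second characterization needs neither an inner product nor completeness.

**Theorem 3.1.** *For a real-valued function $f$ on a normed space $X$, these assertions are equivalent:*

(1) *$f=\Delta_C$ for some nonempty closed convex $C\subseteq X$.*

(2) *Both of the following are true:*

- (a) *$\partial_\varepsilon f(x)$ meets $S_*$ for all $x\in X$ and $\varepsilon>0$;*
- (b) *$\eta_f$ is convex and weak\* lsc.*

*If $\dim X<\infty$, one may replace $\partial_\varepsilon f$ by $\partial f$ in* (a).

**Proof.** We first check that every nonempty closed convex $C$ satisfies
$$\Delta_C=\widehat{\sigma_C}.\tag{3.1}$$
Let $x\in C$. By separation, $X\setminus C$ is the union of the sets $\{y:\langle y,u\rangle>\sigma_C(u)\}$ over $u\in S_*$. The distance from $x$ to such a set is $\sigma_C(u)-\langle x,u\rangle$, which is $+\infty$ if the set is empty. Taking the infimum over $u$ gives (3.1) at $x$.

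Let $x\notin C$. By (2.1),
$$0<d_C(x)=\sup_{u\in B_*}\{\langle x,u\rangle-\sigma_C(u)\}.$$
Normalizing $u$ does not decrease a positive term, so $B_*$ may be replaced by $S_*$. This proves (3.1).

(1) ⇒ (2) By (3.1) and (B), condition (a) holds, with $\varepsilon=0$ allowed in finite dimension, and $f^*\le\sigma_C$ on $S_*$. Since $f\le0$ on $C$, we also have $f^*\ge\sigma_C$. Thus $\eta_f=\sigma_C$, which gives (b).

(2) ⇒ (1) By (b), $\eta_f=\sigma_C$ for a nonempty closed convex $C$. By (A) and (3.1), $f=\widehat{\sigma_C}=\Delta_C$. □

**Remark 3.2.** For convex functions on a Hilbert space, lsc and weak\* lsc mean the same. So the theorem contains the implication (2) ⇒ (1) of [4, Theorem 3.1] in all Hilbert spaces, and the converse in finite dimension.

That converse asserts that $\partial\Delta_C(x)$ always meets $S_*$. It fails in every infinite-dimensional Hilbert space. Take an orthonormal sequence $(e_k)$ and
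$$C:=\{x:\langle x,e_k\rangle\le1/k\ \text{ for all }k\ge1\}.$$
Since $0\in C$ and $2e_k/k\notin C$, we have $\Delta_C(0)=0$. Any $u\in\partial\Delta_C(0)$ therefore satisfies $\langle c,u\rangle\le\Delta_C(c)\le0$ for all $c\in C$. Taking $c=\pm e_k/k$ shows that $u$ is orthogonal to every $e_k$. Then $u\in C$, and taking $c=u$ gives $u=0$. In particular, the supremum in (3.1), written as a maximum in [4], need not be attained.

Since $C=\{\Delta_C\le0\}$, and $\Delta_C$ is finite exactly when $C\ne X$, we obtain the following.

**Corollary 3.3.** *The maps $C\mapsto\Delta_C$ and $f\mapsto\{f\le0\}$ are mutually inverse bijections between the nonempty closed convex sets $C\ne X$ and the real-valued functions satisfying (2) of Theorem 3.1.*

## 4. The farthest distance function to a compact convex set in $\mathbb R^n$

Now let $X=\mathbb R^n$ with any norm. A *splitting* of $u\in X^*$ is a finite family $(u_i)$ with
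$$\sum_i u_i=u,\qquad\sum_i\|u_i\|_*=\|u\|_*.$$
By the triangle inequality, every subfamily is a splitting of its own sum, and that sum lies in
$$I(u):=\{w:\|w\|_*+\|u-w\|_*\le\|u\|_*\}.$$
This compact convex set is known as the $d$-segment from $0$ to $u$ (see, e.g., [6]). The condition we need is
$$I(u+v)\subseteq I(u)+I(v)\qquad\text{for all }u,v\in X^*.\tag{R}$$

The norm is smooth exactly when its dual is strictly convex, that is, when $I(u)=[0,u]$ for all $u$. So smooth norms satisfy (R). For the maximum norm, $I(u)$ is the coordinate box with opposite vertices $0$ and $u$, and (R) holds coordinatewise. Hence (R) holds for all $p$-norms with $1<p\le\infty$, which include all the examples named in [4].

**Theorem 4.1.** *If the norm satisfies* (R), *these assertions about $f:\mathbb R^n\to\mathbb R$ are equivalent:*

(1) *$f=F_C$ for some nonempty compact convex $C\subseteq\mathbb R^n$.*

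(2) *Both of the following are true:*

- (a) *$\partial f(x)$ meets $S_*$ for all $x\in\mathbb R^n$;*
- (b) *$\eta_f$ is finite and concave.*

*Condition* (R) *is needed only to deduce the concavity of $\eta_f$ from* (1).

**Proof.** For nonempty compact $C$, exchanging two maxima gives
$$F_C(x)=\max_{u\in S_*}\max_{c\in C}\langle x-c,u\rangle=\widehat{\tau_C}(x).\tag{4.1}$$

(2) ⇒ (1) By (b), $\eta_f=\tau_C$ for a nonempty compact convex $C$. By (A) and (4.1), $f=\widehat{\tau_C}=F_C$.

(1) ⇒ (2) Condition (a) follows from (4.1) and (B). For (b), put
$$K:=\operatorname{conv}\{(v,\tau_C(v)):v\in S_*\},\qquad g(u):=\inf\{t:(u,t)\in K\}.$$
As $K$ is compact and convex, $g$ is proper, convex and lsc, and the infimum is attained for $u\in B_*$. Moreover $g^*=\widehat{\tau_C}=f$, so $f^*=g$.

For $u\in S_*$, the convex combinations $u=\sum\lambda_iv_i$ of points $v_i\in S_*$ correspond to the splittings $(\lambda_iv_i)$ of $u$. By homogeneity, then, for every $u$,
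$$\eta_f(u)=\min\Big\{\sum_i\tau_C(u_i):(u_i)\text{ is a splitting of }u\Big\}.\tag{4.2}$$
In particular, $\eta_f$ is finite. If the norm is smooth, each $u_i$ lies in $[0,u]$, so $\eta_f=\tau_C$ and the proof is complete.

Under (R) alone, every splitting $(w_1,\dots,w_m)$ of $u+v$ has the form $w_i=u_i+v_i$, where $(u_i)$ and $(v_i)$ are splittings of $u$ and $v$. This is trivial for $m=1$. For $m>1$, write $w_1=u_1+v_1$ with $u_1\in I(u)$ and $v_1\in I(v)$, and apply induction to the splitting $(w_2,\dots,w_m)$ of $(u-u_1)+(v-v_1)$.

Choose $(w_i)$ minimizing in (4.2). Since $\tau_C$ is superadditive,
$$\eta_f(u+v)=\sum_i\tau_C(w_i)\ge\sum_i\tau_C(u_i)+\sum_i\tau_C(v_i)\ge\eta_f(u)+\eta_f(v).$$
Being also positively homogeneous, $\eta_f$ is concave. □

**Remark 4.2.** Here is a direct counterexample to [4, Theorem 4.1] and [5, Theorem 15]. On $\mathbb R^3$ take the norm $\frac12\|\cdot\|_1\le\|\cdot\|_2$, whose dual is $2\|\cdot\|_\infty$. Let $z:=(1,1,0)$ and $f:=F_{[-z,z]}$. The vectors
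$$u:=\tfrac12(1,-1,1),\qquad v:=\tfrac12(-1,1,1),\qquad w:=\tfrac12(u+v)=(0,0,\tfrac12)$$
all lie in $S_*$. For $y:=(1,-1,0)$ we have $f(\pm y)=1=\langle y,u\rangle=\langle-y,v\rangle$. Hence $\eta_f(u)\ge0$ and $\eta_f(v)\ge0$. On the other hand,
$$f(x)\ge\tfrac12\big(\|x-z\|+\|x+z\|\big)\ge1+\tfrac12|x_3|,$$
so $\eta_f(w)\le-1$. Thus $\eta_f$ is not concave.

The proof in [4] uses $\langle u,u\rangle\ge1$ for $u\in S_*$. Its hypothesis $\|\cdot\|\le\|\cdot\|_2$ gives the reverse inequality.

**Remark 4.3.** In fact, the equivalence fails for every norm that violates (R). For $C=[0,z]$ and $f=F_C$, we have $\tau_C=\min\{0,\langle z,\cdot\rangle\}$, and (4.2) becomes
$$\eta_f(u)=\min_{w\in I(u)}\langle z,w\rangle.\tag{4.3}$$
Indeed, for a splitting $(u_i)$ of $u$ we have $\sum\tau_C(u_i)=\langle z,w\rangle$, where $w\in I(u)$ is the sum of those $u_i$ with $\langle z,u_i\rangle<0$. Conversely, for $w\in I(u)$, the splitting $(w,u-w)$ gives a value at most $\langle z,w\rangle$.

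If a point of $I(u+v)$ lies outside the compact convex set $I(u)+I(v)$, separation and (4.3) give a $z$ with $\eta_f(u+v)<\eta_f(u)+\eta_f(v)$. Then $\eta_f$ is not concave.

The bijection asserted in [4, Corollary 4.3] requires more than (R).

**Corollary 4.4.** *The map $C\mapsto F_C$ is a bijection between the nonempty compact convex sets and the real-valued functions satisfying (2) of Theorem 4.1 if and only if the norm is smooth. In that case its inverse sends $f$ to*
$$\Gamma_f:=\{c:\|x-c\|\le f(x)\text{ for all }x\}.$$

**Proof.** For a smooth norm, Theorem 4.1 identifies the range, and $\eta_{F_C}=\tau_C$ gives injectivity. If $f=F_C$, the compact convex set $\Gamma_f$ contains $C$, so $f\le F_{\Gamma_f}\le f$. Hence $\Gamma_f=C$.

Conversely, suppose the map is such a bijection, and let $C=[0,z]$. The proof of (2) ⇒ (1) gives a compact convex $D$ with $\eta_{F_C}=\tau_D$ and $F_D=F_C$. Thus $D=C$. By (4.3),
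$$\min_{w\in I(u)}\langle z,w\rangle=\min\{0,\langle z,u\rangle\}\qquad\text{for all }z,u.$$
So $I(u)=[0,u]$ for all $u$, and the norm is smooth. □

Finally, replacing $S_*$ by the set $E$ of extreme points of $B_*$ gives a characterization valid for all norms.

**Corollary 4.5.** *For any norm on $\mathbb R^n$, a function $f:\mathbb R^n\to\mathbb R$ equals $F_C$ for some nonempty compact convex $C$ if and only if $\partial f(x)$ meets $E$ for all $x$ and $f^*$ agrees on $E$ with a finite, concave, positively homogeneous function.*

**Proof.** Since $\|y\|=\max_{u\in E}\langle y,u\rangle$ for all $y$, the maximum over $u$ in (4.1) is attained in $E$. By (B), $\partial F_C(x)$ meets $E$. An extreme point splits only into nonnegative multiples of itself, so $F_C^*=\tau_C$ on $E$ by (4.2).

Conversely, write the given concave function as $\tau_C$. The two conditions yield
$$f(x)=\max_{u\in E}\{\langle x,u\rangle-f^*(u)\}=\max_{u\in E}\{\langle x,u\rangle-\tau_C(u)\}=F_C(x).\qquad\square$$
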